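\documentclass[11pt]{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{xspace}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EMPTY}{\mathsf{EMPTY}}
\newcommand{\cclique}{\textsf{Congested Clique}\xspace}
\newcommand{\ncclique}{\textsf{Node Congested Clique}\xspace}
\newcommand{\SF}{\textsf{SF}\xspace}
\newcommand{\MSF}{\textsf{MSF}\xspace}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}:}

\title{A Dichotomy for Label-Based Edge Filters\\ in the Node Congested Clique Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

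\begin{document}
\maketitle

\begin{abstract}
In the \ncclique model, each of $n$ nodes knows its incident edges and may send and receive $\bigO(\log n)$ messages of $\bigO(\log n)$ bits per round. Nowicki applied the sampling technique of Karger, Klein and Tarjan to minimum spanning forests in this model, and asked whether other filtering techniques can be implemented in it.

We study this question for the filtering step itself. Each node knows its own label, taken from a fixed finite set, and a filter discards or keeps each edge according to the labels of its endpoints. The task is to decide whether any edge survives. We prove a dichotomy. If the discarded pairs of labels form a union of rectangles with disjoint rows and columns, as they do for the filter that keeps the edges of a cut, then sketching solves the task in $\bigO(\log n/\log\log n)$ rounds. \emph{Every other filter} requires $\Omega(n^{1/3}/\log^2 n)$ rounds, even with shared randomness and error probability $1/3$. In particular, polylogarithmic spanning forest algorithms cannot be extended to the subgraph induced by a set of marked nodes.

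\noindent We also obtain:
\begin{itemize}
\item an $\Omega(n^{4/3}/\log n)$ message lower bound for verifying an independent set, a $3$-colouring or a maximal matching in polynomially many rounds of the \cclique;
\item a deterministic protocol that gives every node the sum of its neighbours' values in $\bigO(n^{11/12})$ rounds, however dense the graph is. It evaluates every such filter, and it yields a randomized $\bigO(n^{11/12}\log^2 n)$ round algorithm for maximal independent set.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Sherlock Holmes explains his method as follows:

``When you have eliminated the impossible, whatever remains, however improbable, must be the truth.''

\noindent Many parallel graph algorithms work in this way. They solve the problem on a sample, use the partial solution to eliminate the edges that no longer matter, and continue with what remains. The approach is known as \emph{filtering} \cite{LMSV}. The elimination is usually the easy part: the partial solution gives a label to each vertex, and the fate of an edge is decided by the labels of its endpoints.

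In the \ncclique model of Augustine et al.\ \cite{Aug} this part is far from easy, since a node of degree $\Theta(n)$ needs $\Theta(n/\log n)$ rounds to hear from all its neighbours. The Spanning Forest (\SF) and Minimum Spanning Forest (\MSF) problems nevertheless have polylogarithmic algorithms \cite{Aug,Now}. The edges to be eliminated there lie inside components, and such edges cancel when the sketches of their endpoints are added \cite{AGM}. Nowicki \cite{Now} uses this cancellation in his adaptation of the sampling technique of Karger, Klein and Tarjan \cite{KKT}. He concludes by asking whether the filtering and sampling techniques developed for other problems can also be implemented in the model.

In this paper we show that, among filters defined by endpoint labels, cancellation accounts for all the efficient cases. If it does not apply directly, then even deciding whether a single edge remains takes polynomially many rounds. We also show that the obvious protocol is not optimal for these hard filters. A node can count its surviving edges polynomially faster than it could learn the labels of its neighbours.

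\subsection{Related results / models}

Augustine et al.\ \cite{Aug} aggregate values over neighbourhoods, and compute maximal independent sets and maximal matchings, in a number of rounds that is near-linear in the arboricity. On dense graphs this is near-linear in $n$. A recent preprint \cite{MM} gives sublinear randomized protocols for maximal matching. We are not aware of an earlier $n^{1-\Omega(1)}$ bound for neighbourhood sums.

Polynomial lower bounds in the \ncclique are known for constructing spanners, by Robinson \cite{Rob}, and for listing triangles, by Schneider and Werthmann \cite{SW}. Both rely on the output carrying a lot of information, whereas our output is one bit. Dufoulon et al.\ \cite{DPPPR} obtain message lower bounds for exact optimization from two party communication complexity. A reduction that splits the nodes between two parties cannot work for filters, because the smaller side can afford to send all its labels.

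A closely related question is the message complexity of networks in which nodes know the identifiers of their neighbours. There, King, Kutten and Thorup \cite{King} compute a minimum spanning tree with $\tilde\bigO(n)$ messages. For colouring and maximal independent set, Pai et al.\ \cite{PPPR} prove an $\Omega(n^2)$ bound for comparison-based algorithms and an $\Omega(n)$ bound for general ones. The main obstacle to general lower bounds is that every edge is known to two players. It has been overcome for one round sketches, for example in \cite{NY,AKO}. Our lower bound allows arbitrary local computation and polynomially many rounds of interaction.

\subsection{\ncclique}

We follow \cite{Aug,Now}:
\begin{itemize}
\item there are $n$ nodes with identifiers $1,\dots,n$, which are the vertices of the input graph;
\item each node knows the identifiers of its neighbours in that graph;
\item rounds are synchronous, local computation is free, and any node may address any other;
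\item in one round a node sends and receives $\bigO(\log n)$ messages of $\bigO(\log n)$ bits.
\end{itemize}
In the \cclique, the last restriction is replaced by a limit of one message per ordered pair of nodes. The answer to a decision problem has to be known to node $1$. Logarithms are binary.

\subsection{Filters in the \ncclique model}

A \emph{filter} is a finite set of labels $\Sigma$ with a symmetric relation $D\subseteq\Sigma\times\Sigma$, both known to all nodes. Under a labelling $\ell$, an edge $\set{u,v}$ is \emph{discarded} if $(\ell(u),\ell(v))\in D$, and otherwise it \emph{survives}.

\begin{problem}[Filter evaluation]
Each node $v$ is given its label $\ell(v)$. Decide whether some edge of the input graph survives.
\end{problem}

\begin{definition}
A filter is \emph{rectangular} if $(\alpha,\beta),(\alpha',\beta),(\alpha,\beta')\in D$ implies $(\alpha',\beta')\in D$.
\end{definition}

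Equality is rectangular. It is the filter behind the \SF algorithms and, for each fixed weight threshold, behind the \MSF algorithms. The filter for maximal matching \cite{LMSV} keeps an edge when both endpoints are unmatched, and it is not rectangular. Neither is the filter that keeps the monochromatic edges of a $3$-colouring, nor the one that keeps the edges whose distance labels differ by more than one. Viewed as graphs on $\Sigma$, the rectangular relations are also the tractable cases in the dichotomy of Dyer and Greenhill for counting homomorphisms \cite{DG}.

\begin{theorem}\label{t:main}
Fix a filter.
\begin{enumerate}
\item If it is rectangular, it can be evaluated in $\bigO(\log n/\log\log n)$ rounds of the \ncclique, with $\bigO(n)$ messages, with high probability.
\item If it is not rectangular, evaluating it with error probability at most $1/3$ requires $\Omega(n^{1/3}/\log^2 n)$ rounds of the \ncclique. In the \cclique, any such algorithm with $n^{\bigO(1)}$ rounds sends $\Omega(n^{4/3}/\log n)$ messages in expectation on some input. Both bounds allow shared randomness.
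\item In either case it can be evaluated deterministically in $\bigO(n^{11/12})$ rounds of the \ncclique, with $\bigO(n^{23/12})$ messages.
\end{enumerate}
\end{theorem}

Part 1 is a routine use of the cancellation idea of \cite{AGM,King}. Our contribution is parts 2 and 3. The lower bound also limits how far the \SF and \MSF results can be generalized.

\begin{corollary}\label{c:hard}
The lower bounds of Theorem \ref{t:main} hold for:
\begin{enumerate}
\item deciding whether the marked nodes are independent, or whether a $3$-colouring is proper, when each node knows its own mark or colour;
\item deciding whether a matching is maximal, when each matched node knows its partner;
\item computing an \SF of the subgraph induced by the marked nodes, so that each forest edge is known to at least one endpoint;
\item computing an \MSF when each node knows its own weight in $\set{0,1}$ and an edge weighs the sum of its endpoints' weights, so that each forest edge and its weight are known to at least one endpoint.
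\end{enumerate}
\end{corollary}

\section{High level description of the results}

The paper has two independent parts. Section \ref{s:protocols} contains the protocols, and Section \ref{s:lower} contains the lower bound.

\subsection{Protocols}

Computing neighbourhood sums means multiplying the adjacency matrix by a vector. We encode the vector as a polynomial on a hypercube whose points are the nodes, and each node learns the values of the polynomial in a Hamming ball around itself. This is polynomially less data than the vector. Any entry of the vector is a signed sum of values over a subcube, and each of these values is known to almost all nodes of the subcube.

The matrix entries of the few nodes that miss a value are treated as erasures. They can be expressed through the entries of the other nodes and a short syndrome. The other endpoints of the edges are able to supply that syndrome, which is where we use that every edge is known twice.

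The subcube identity is the one used in decoding Reed--Muller codes. Dividing a low degree polynomial among players who each know only a small part of it is an idea from simultaneous message protocols \cite{Amb,BGKL} and private information retrieval \cite{BIK}.

\subsection{Lower bound}

Every non-rectangular filter contains the following problem. The nodes of a bipartite graph have types $0$ and $1$, and we look for an edge between two nodes of type $1$. We take a sparse random graph, erase all such edges, and show that the algorithm may fail to notice when one is put back.

Consider a block of the adjacency matrix spanned by nodes of type $0$. Only these nodes know the block, and it has much more entropy than their transcripts. So the transcripts say little about a typical entry. This argument does not apply to nodes of type $1$, whose block is identically zero.

We therefore give each node of the block a \emph{second transcript}, one that it could have had with type $1$. The counting argument still works with two transcripts per node. We then show that the second transcripts of a row $u$ and a column $v$ look like part of a real execution in which both have type $1$ and the edge $\set{u,v}$ is absent. To transfer this to the case where the edge is present, we also count the rounded probabilities of all transcripts among the revealed data.

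The proof borrows three ideas. Conditioning on a random number of other nodes to make two nodes nearly independent is the pinning method of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}. Deducing the fourth combination of two bits from the other three follows the set disjointness proof of Bar-Yossef et al.\ \cite{BJKS}. The second transcripts resemble the copied variables of Zhang and Yeung \cite{ZY}.

\section{Basic protocols}\label{s:protocols}

\subsection{Rectangular filters}

\begin{theorem}\label{t:rect}
A rectangular filter with $n^{\bigO(1)}$ labels can be evaluated in $\bigO(\log n/\log\log n)$ rounds with $\bigO(n)$ messages, with high probability.
\end{theorem}

\begin{proof}
Let $f(\alpha)=\set{\beta:(\alpha,\beta)\in D}$. By rectangularity, any two of these sets are equal or disjoint. Let $g(\beta)$ be the one that contains $\beta$, or a special symbol if there is none. Then $(\alpha,\beta)\in D$ if and only if $f(\alpha)=g(\beta)$.

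Give distinct numbers $\langle v,w,\gamma\rangle\le n^{\bigO(1)}$ to the triples consisting of two nodes and a value of $f$ or $g$. Node $v$ knows the polynomial
\[
P_v(z)=\sum_{w\text{ adjacent to }v}\left(z^{\langle v,w,f(\ell(v))\rangle}-z^{\langle w,v,g(\ell(v))\rangle}\right).
\]
In $\sum_v P_v$, an ordered pair $(v,w)$ of adjacent nodes contributes $z^{\langle v,w,f(\ell(v))\rangle}-z^{\langle v,w,g(\ell(w))\rangle}$, and different pairs use different exponents. So, over any field, the sum is zero exactly when no edge survives.

Node $1$ picks a random element $z$ of a prime field of sufficiently large polynomial size. The nodes broadcast $z$ and add up the values $P_v(z)$ along a fixed balanced tree of degree $\Theta(\log n)$. With high probability, a nonzero polynomial does not vanish at $z$.
\end{proof}

\subsection{Neighbourhood sums}

\begin{problem}[Neighbourhood sum]
Let $\F$ be a prime field with $2n\le|\F|\le n^{\bigO(1)}$. Each node $j$ holds a value $b_j\in\F$. Each node $x$ has to learn $y_x=\sum_j X_{x,j}b_j$, where $X$ is the adjacency matrix.
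\end{problem}

\begin{theorem}\label{t:sum}
The neighbourhood sum problem can be solved deterministically in $\bigO(n^{11/12})$ rounds, with each node sending and receiving at most one message per round.
\end{theorem}

\begin{proof}
The communication pattern will not depend on the input. The \emph{load} of an exchange is the largest number of field elements sent or received by one node. A bipartite multigraph of maximum degree $L$ is a union of $L$ matchings, so an exchange of load $L$ takes $L$ rounds.

Add isolated nodes until there are $N=2^m<2n$ nodes. Each real node simulates at most two, which at most doubles the load. Identify the nodes with $\set{0,1}^m$, and assign to them distinct elements $\lambda_x\in\F$. We may assume that $m$ is large. Set
\[
s=\lfloor 0.3m\rfloor,\qquad t=\lceil 0.8s\rceil,\qquad K=\binom ms,\qquad d=\lceil N/K\rceil .
\]
Two nodes are \emph{near} if their Hamming distance is at most $t$, and \emph{far} otherwise.

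Partition the nodes into $K$ classes $V_J$ of size at most $d$, indexed by the $s$-element sets $J\subseteq\set{1,\dots,m}$. Let $b_J\in\F^d$ list the values of the nodes of $V_J$, and let $X_{x,J}\in\F^d$ list the entries $X_{x,j}$ for $j\in V_J$. Both lists are padded with zeros. Define
\[
f(w)=\sum_J b_J\prod_{i\in J}w_i\in\F^d\qquad\text{for } w\in\set{0,1}^m .
\]
A \emph{$J$-cube} is a subcube obtained by fixing all coordinates outside $J$, and $Q_J(x)$ is the $J$-cube containing $x$. Let $\varepsilon_J(w)=(-1)^{|\set{i\in J:w_i=0}|}$. For every $J$-cube $Q$ we have $\sum_{w\in Q}\varepsilon_J(w)f(w)=b_J$. Indeed, every monomial other than that of $J$ misses a coordinate of $J$ and cancels. Therefore
\begin{equation}\label{e:sum}
y_x=\sum_J\ \sum_{w\in Q_J(x)}\varepsilon_J(w)\,\langle X_{x,J},f(w)\rangle .
\end{equation}

\paragraph{Step 1, encoding}
The vector $b_J$ is gathered at the node that is the indicator vector of $J$. All other nodes start with the zero vector. For $i=1,\dots,m$, each node $w$ with $w_i=0$ sends its current vector to the node that differs from it in coordinate $i$, which adds it to its own. Now each node $w$ holds $f(w)$, and it sends $f(w)$ to all near nodes. The total load is $\bigO\big(dm+d\sum_{i\le t}\binom mi\big)$.

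\paragraph{Step 2, syndromes}
Each point of a $J$-cube is far from exactly $\varphi=\sum_{i<s-t}\binom si$ points of that cube. For every $J$, every $J$-cube $Q$ and $0\le k<\varphi$, let
\[
\sigma_{Q,k}=\sum_{x\in Q}\lambda_x^k\,X_{x,J}\in\F^d .
\]
Node $j\in V_J$ knows the $j$th column of $X$, so it can compute its own coordinate of $\sigma_{Q,k}$. Divide the $d\varphi$ field elements belonging to $Q$ evenly among the $2^{s-1}$ pairs of antipodal points of $Q$, and send each element to both members of its pair. A node sends at most $2\varphi N/2^s$ elements and receives at most $K\lceil d\varphi/2^{s-1}\rceil\le K+4\varphi N/2^s$.

\paragraph{Step 3, decoding}
Consider a term of \eqref{e:sum}, and let $Q=Q_J(x)$. If $x$ is near $w$, then $x$ computes the term itself. Otherwise, let $\Lambda(z)=\sum_{k<\varphi}\gamma_kz^k$ be the polynomial that equals $1$ at $\lambda_x$ and $0$ at $\lambda_{x'}$ for the other $\varphi-1$ points $x'\in Q$ far from $w$. Since $\sum_k\gamma_k\sigma_{Q,k}=\sum_{x'\in Q}\Lambda(\lambda_{x'})X_{x',J}$, we get
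\[
\langle X_{x,J},f(w)\rangle=\sum_{k<\varphi}\sum_{c=1}^{d}\gamma_k\,\sigma_{Q,k}[c]\,f(w)[c]\;-\sum_{\substack{x'\in Q\\ x'\text{ near }w}}\Lambda(\lambda_{x'})\,\langle X_{x',J},f(w)\rangle .
\]
A summand of the second sum can be computed by $x'$. In the first sum, $\sigma_{Q,k}[c]$ is known to two antipodal points of $Q$. One of them is within distance $s/2\le t$ of $w$, so it also knows $f(w)$.

Thus $y_x$ is a sum of quantities, each computable by a predetermined node within distance $s$ of $x$. Each such node adds up its quantities and sends one field element to $x$. The load is at most $\sum_{i\le s}\binom mi$.

\paragraph{Summary of the loads}
Let $h$ be the binary entropy function. We use the bounds $\binom mk\ge 2^{h(k/m)m}/(m+1)$ and $\sum_{i\le \theta m}\binom mi\le 2^{h(\theta)m}$ for $\theta\le1/2$. Numerically, $h(0.2)<0.722$, $h(0.24)<0.796$ and $0.881<h(0.3)<0.882$. The three steps have loads
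\begin{align*}
\bigO\big(m\,N^{1-h(0.3)+h(0.24)}\big)&=\bigO(N^{0.915}),\\
\bigO\big(N^{h(0.3)}+N^{1-0.3(1-h(0.2))}\big)&=\bigO(N^{0.9166}),\\
\bigO\big(N^{h(0.3)}\big)&=\bigO(N^{0.882}).
\end{align*}
All three exponents are smaller than $11/12$.
\end{proof}

The local computation in this protocol is polynomial. We do not claim the $\tilde\bigO(n)$ bound on local computation that is advocated in \cite{Now}.

\begin{corollary}\label{c:count}
For any filter, every node can learn the number of its surviving edges in $\bigO(|\Sigma|\,n^{11/12})$ rounds with $\bigO(|\Sigma|\,n^{23/12})$ messages, deterministically.
\end{corollary}

\begin{proof}
Apply Theorem \ref{t:sum} to the indicator vector of each label. The counts are smaller than $|\F|$, so each node learns how many of its neighbours have each label.
\end{proof}

Adding these numbers along a tree proves part 3 of Theorem \ref{t:main}. Part 1 is Theorem \ref{t:rect}.

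\begin{corollary}
A maximal independent set can be computed in $\bigO(n^{11/12}\log^2 n)$ rounds of the \ncclique, with high probability.
\end{corollary}

\begin{proof}
We run a version of Luby's algorithm \cite{Luby,MRSZ}. In each phase the active nodes draw random strings of $\Theta(\log n)$ bits, which are distinct with high probability, and compete bit by bit. A competitor whose current bit is $0$ withdraws if it has a competing neighbour whose current bit is $1$. This takes one neighbourhood sum per bit. The remaining competitors are independent, and they include every node whose string is larger than those of all its active neighbours. They join the solution, and one more sum lets them and their neighbours become inactive.

Removing just the local maxima of a random order and their neighbours deletes at least half of the edges in expectation \cite{MRSZ}. Hence $\bigO(\log n)$ phases suffice with high probability.
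\end{proof}

\section{Lower bound}\label{s:lower}

\begin{problem}[Empty block]\label{p:empty}
Among $n=\bigO(N)$ nodes there are $N$ \emph{rows} and $N$ \emph{columns}. Each row or column $w$ knows its \emph{type} $t_w\in\set{0,1}$ and its line of a matrix $X\in\set{0,1}^{N\times N}$. The inputs of the other nodes may depend arbitrarily on the types, but not on $X$. Decide whether $X_{uv}=0$ for all rows $u$ and columns $v$ with $t_u=t_v=1$. In that case the answer is $\EMPTY$.
\end{problem}

\begin{theorem}\label{t:empty}
Every \cclique algorithm with $n^{\bigO(1)}$ rounds that solves Problem \ref{p:empty} with error probability at most $1/3$, even with shared randomness, sends $\Omega(N^{4/3}/\log N)$ messages in expectation on some input.
\end{theorem}

Let $\delta$ be a sufficiently small absolute constant with $1/\delta$ an integer, and let $N$ be large. Set
\[
T=\lfloor\delta^3N^{1/3}\rfloor,\qquad p=T/\delta^2,\qquad \rho=\delta^4/T,\qquad r=T^2/\delta^7 .
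\]
These values satisfy
\begin{equation}\label{e:par}
T/p=p\rho=\delta^2,\qquad T/r=\rho\delta^3,\qquad rT\le\delta^2N,\qquad p\le r,\qquad 2r+p\le N/2 .
\end{equation}

For a distribution $P$ we write $P(A)$ and $P(A\mid C)$ for probability mass functions. We write $P\approx P'$ if $\|P-P'\|_1=\bigO(\delta)$. The hidden constants in this notation, and in Subsections \ref{ss:dist}--\ref{ss:plant}, are absolute; in particular they do not depend on $\delta$. Besides the chain rule we use four standard facts.
\begin{enumerate}
\item[(F1)] Entropy is at most the expected length of any prefix-free encoding. In particular, a nonnegative integer variable with mean $a$ has entropy at most $a+1$.
\item[(F2)] If $A_1,\dots,A_k$ are independent given $C$, then $\sum_i I(A_i;O\mid C)\le H(O\mid C)$.
\item[(F3)] (Pinsker) Two distributions with divergence $\bigO(\delta^2)$ satisfy $P\approx P'$. In particular, $I(A;A'\mid C)=\bigO(\delta^2)$ implies $P(A,A',C)\approx P(A',C)P(A\mid C)$.
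\item[(F4)] If $P$ is a distribution, $P'\ge0$ and $P\approx P'$, then $P/2\le P'\le2P$ at a point drawn from $P$, with probability $1-\bigO(\delta)$. Indeed, $|P-P'|>P/2$ at all other points.
\end{enumerate}

\subsection{Transcripts}

Let $\omega$ be all the randomness of the algorithm. We treat it as shared. It selects one of finitely many deterministic algorithms, so we may take it to be discrete. The \emph{transcript} $\Pi_w$ lists all messages sent and received by $w$, with their rounds, senders and receivers. We encode it in a prefix-free way, with $\bigO(\log N)$ bits per message and an end marker. Node $1$ announces the answer in a final message, so the transcripts determine the answer.

Suppose that on every input the expected number of messages is at most $\epsilon N^{4/3}/\log N$, where $\epsilon>0$ is small enough in terms of $\delta$. Taking the majority of a constant number of runs, we get an algorithm such that, on every input,
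\begin{equation}\label{e:assume}
\Pr[\text{error}]\le\delta\qquad\text{and}\qquad \mathsf E\sum_w|\Pi_w|\le NT/4 .
\end{equation}
We will derive a contradiction from \eqref{e:assume}.

We make the algorithm \emph{symmetric} by renaming the rows and the columns with uniformly random permutations, which become part of $\omega$. Permuting the rows or columns of the input then just permutes their transcripts, up to a measure preserving bijection of $\omega$. So expected lengths, and information quantities conditioned on $\omega$, are unchanged by any such permutation that preserves the input distribution.

Fix $\omega$. An input of $w$ is \emph{consistent} with $\Pi_w$ if $w$, given this input and the incoming messages of $\Pi_w$, sends exactly the outgoing messages of $\Pi_w$.

\begin{lemma}\label{l:paste}
Fix $\omega$ and an execution. If the instance is changed so that every node's new input is consistent with its old transcript, then no transcript changes.
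\end{lemma}

\begin{proof}
Use induction on the rounds. If all earlier messages are unchanged, then by consistency every node sends the same messages in the next round.
\end{proof}

\subsection{The hard distribution}\label{ss:dist}

The first $2r$ rows and the first $2r$ columns form the \emph{pool}. The other rows and columns are \emph{free}, and they get independent uniform types. Independently, let $M$ be an $N\times N$ binary matrix whose entries are independently $1$ with probability $\rho$. A row and a column are \emph{$M$-neighbours} if their entry of $M$ is $1$.

For a subset $S$ of the pool, the distribution $\mu_S$ is defined as follows. The nodes of $S$ have type $1$, and the rest of the pool has type $0$. The matrix $X$ is obtained from $M$ by erasing every entry between two nodes of type $1$. The correct answer is always $\EMPTY$.

\begin{lemma}\label{l:short}
Under every $\mu_S$, each row or column $w$ has $\mathsf E|\Pi_w|\le T$.
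\end{lemma}

\begin{proof}
Say $w$ is a row. Condition on the types, and let $c$ be the number of rows of type $t_w$. These rows are interchangeable, so the conditional expectation of $|\Pi_w|$ is at most $NT/(4c)$. The variable $c$ dominates $1+\mathrm{Bin}(N-2r-1,1/2)$. Hence $\mathsf E[1/c]\le2/(N-2r)\le4/N$.
\end{proof}

By (F1), $H(\Pi_w)\le T$ under each $\mu_S$ and under any mixture of them.

\paragraph{The block and the pinned nodes}
Lemma \ref{l:indep} will choose integers $r<r_1,r_2\le2r$ and $0\le p_1,p_2<p$. Given these, we use the following notation.
\begin{itemize}
\item The \emph{block} $\Gamma$ consists of the first $r_1$ rows and the first $r_2$ columns. The submatrix of $M$ that they span is $x$, and the rest of $M$ is $Y$.
\item The list $s_w$ contains the types of the free $M$-neighbours of $w$. It does not depend on $x$.
\item The first $p_1$ free rows and the first $p_2$ free columns are \emph{pinned}. The variable $Z$ lists $(t_w,s_w,\Pi_w)$ for all pinned $w$.
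\end{itemize}
For a row $u$ and a column $v$ of $\Gamma$, write $\mu_{00},\mu_{10},\mu_{01},\mu_{11}$ for $\mu_\emptyset,\mu_{\set u},\mu_{\set v},\mu_{\set{u,v}}$. Let $\nu$ be defined like $\mu_{11}$, except that the entry $X_{uv}=x_{uv}$ is not erased. Finally, put
\[
B_0=(\omega,M,Z,\Pi_{\Gamma\setminus\set{u,v}}),\quad B_u=(B_0,s_u),\quad B_v=(B_0,s_v),\quad B=(B_0,s_u,s_v).
\]

Under $\mu_{00}$, and also under $\nu$, the inputs of the nodes of $\Gamma$ are determined by $B$. A value of $(B,\Pi_u,\Pi_v)$ \emph{fits} one of these two distributions if every node of $\Gamma$ has an input consistent with its transcript. Let $W$ be the tuple $(B,\Pi_u,\Pi_v)$ with $x$ left out.

\begin{lemma}\label{l:coef}
There are nonnegative functions $c_0,c_1$ of $W$ alone such that
\begin{align*}
\mu_{00}(B,\Pi_u,\Pi_v)&=\Pr(\omega,M)\,c_0(W)&&\text{for all values that fit }\mu_{00},\\
\nu(B,\Pi_u,\Pi_v,\EMPTY)&=\Pr(\omega,M)\,c_1(W)&&\text{for all values that fit }\nu .
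\end{align*}
In the second line, $\EMPTY$ is the event that the algorithm gives this answer.
\end{lemma}

\begin{proof}
Given $(\omega,M)$, the only remaining randomness is the vector of free types. Fix $W$, and let $x$ and $x'$ both complete it to a value that fits. Suppose that some vector of free types produces $W$ together with $x$. Replacing $x$ by $x'$ changes only the inputs of nodes of $\Gamma$, and their new inputs are consistent with their transcripts. By Lemma \ref{l:paste}, the same vector produces $W$ together with $x'$, and the answer is the same. So the probabilities conditioned on $(\omega,M)$ agree for $x$ and $x'$. If no $x$ fits, set the function to $0$.
\end{proof}

\subsection{Making two transcripts almost independent}

\begin{lemma}\label{l:indep}
One can choose $r_1,r_2,p_1,p_2$ so that the following holds for every row $u$ and column $v$ of $\Gamma$.
\begin{enumerate}
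\item There are conditional distributions $k_u^0,k_u^1,k_v^0,k_v^1$ such that, for all $i,j\in\set{0,1}$,
\begin{equation}\label{e:product}
\mu_{ij}(B,\Pi_u,\Pi_v)\approx\mu_{00}(B)\,k_u^i(\Pi_u\mid B_u)\,k_v^j(\Pi_v\mid B_v).
\end{equation}
\item Under $\mu_{00}$ conditioned on $x_{uv}=1$, with probability $1-\bigO(\delta)$,
\[
\mu_{00}(\Pi_u\mid B_u,\Pi_v)\le2\mu_{00}(\Pi_u\mid B_u)\quad\text{and}\quad\mu_{00}(\Pi_v\mid B_v,\Pi_u)\le2\mu_{00}(\Pi_v\mid B_v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform mixture of the four distributions $\mu_{ij}$. Under $\mu$, the nodes $u$ and $v$ have independent uniform types, just like free nodes. Let $\hat s_w$ list the types of \emph{all} $M$-neighbours of $w$, let $R_w=(t_w,\hat s_w,\Pi_w)$, and let $\hat Z$ list $R_w$ for all pinned $w$.

\paragraph{Choice of the parameters}
Define
\[
I_1=I_\mu\big(\Pi_u;R_v\mid\omega,M,\hat Z,\Pi_{\Gamma\setminus\set{u,v}},t_u,\hat s_u\big),\qquad I_3=I_{\mu_{00}}(\Pi_u;\Pi_v\mid B_u).
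\]
Define $I_2$ and $I_4$ in the same way with $u$ and $v$ exchanged. By symmetry, these four numbers do not depend on which row and column of $\Gamma$ are called $u$ and $v$.

Fix $r_1,r_2,p_1$. Swapping $v$ with free column number $p_2+1$ preserves $\mu$, so in $I_1$ we may replace $R_v$ by $R_w$ for that column $w$. By the chain rule, the sum of $I_1$ over the $p$ values of $p_2$ is at most $H(\Pi_u)\le T$.

Next fix $r_1,p_1,p_2$, and let $u$ be the first row and $v$ the last column of $\Gamma$. The distribution $\mu_{00}=\mu_\emptyset$ and the variables $Z,s_u$ do not depend on $r_2$. By the chain rule, the sum of $I_3$ over the $r$ values of $r_2$ is at most $T$.

The same arguments apply to $I_2$ and $I_4$. So $p(I_1+I_2)+r(I_3+I_4)$ is at most $4T$ on average over the four parameters, and we fix a choice for which it is at most $4T$. By \eqref{e:par},
\[
I_1,I_2\le4\delta^2,\qquad I_3,I_4\le4\rho\delta^3 .
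\]

\paragraph{Proof of part 2}
The event $x_{uv}=1$ has probability $\rho$, and it is determined by $B_u$ and also by $B_v$. So after conditioning on it, the informations $I_3$ and $I_4$ are at most $4\delta^3$. Part 2 follows from (F3) and (F4).

\paragraph{Separating the two transcripts}
Let $\mathcal E$ be the event that $M_{uv}=0$ and that neither $u$ nor $v$ has a pinned $M$-neighbour. It is determined by $M$, and it fails with probability at most $2p\rho=2\delta^2$. On $\mathcal E$, the lists $\hat s_w$ and $s_w$ carry the same information whenever $w$ is $u$, $v$ or a pinned node. The reason is that all $M$-neighbours of such a node in the pool have type $0$. Thus, on $\mathcal E$, the conditioning in $I_1$ amounts to $(B_u,t_u)$, and $R_v$ amounts to $(t_v,s_v,\Pi_v)$.

Define $k_u^i(\Pi_u\mid B_u)=\mu(\Pi_u\mid B_u,t_u=i)$, arbitrarily where this is undefined, and define $k_v^j$ likewise. Apply (F3) to $I_1$, discard the complement of $\mathcal E$, and condition on $(t_u,t_v)=(i,j)$, which has probability $1/4$. This gives
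\[
\mu_{ij}(B,\Pi_u,\Pi_v)\approx\mu_{ij}(B,\Pi_v)\,k_u^i(\Pi_u\mid B_u).
\]
The same argument for $I_2$, followed by summation over $\Pi_u$, gives
\[
\mu_{ij}(B,\Pi_v)\approx\mu_{ij}(B)\,k_v^j(\Pi_v\mid B_v).
\]
It remains to show that $\mu_{ij}(B)\approx\mu_{00}(B)$.

\paragraph{Hiding the two types}
We work under $\mu$. Let $C$ consist of $\omega$, $M$ and the types of all columns, and let $O=(\hat Z,\Pi_{\Gamma\setminus\set{u,v}},\hat s_v)$. Given $C$, the variable $O$ is described by
\begin{itemize}
\item at most $4r+2p$ transcripts,
\item the types of at most $p$ pinned rows,
\item the types of the $M$-neighbours of at most $p$ columns.
\end{itemize}
Hence $H(O\mid C)\le(4r+2p)T+p+p\rho N=\bigO(\delta^2N)$.

Consider $u$ together with the unpinned free rows. There are at least $N/2$ of these rows, they are interchangeable, and their types are independent given $C$. By (F2) and symmetry, $I(t_u;O\mid C)=\bigO(\delta^2)$. The type $t_u$ is independent of $C$, and $(C,O)$ determines $(t_v,B)$. So $I(t_u;t_v,B)=\bigO(\delta^2)$, and (F3) gives $\mu_{0j}(B)\approx\mu_{1j}(B)$ for both $j$. Exchanging rows and columns gives $\mu_{i0}(B)\approx\mu_{i1}(B)$ for both $i$.
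\end{proof}

\subsection{Second transcripts}

For $w\in\Gamma$ let $A_w=(\omega,M,Z,\Pi_{\Gamma\setminus\set w},s_w)$, and define
\[
K_w^0(\,\cdot\mid A_w)=\mu_\emptyset(\Pi_w=\cdot\mid A_w),\qquad K_w^1(\,\cdot\mid A_w)=\mu_{\set w}(\Pi_w=\cdot\mid A_w).
\]
We make one exception. If the second distribution is undefined, or has mean length above $T/\delta$, we replace it by the point mass on a new symbol $\bot$. By Lemma \ref{l:short} and Markov's inequality, the exception has probability at most $\delta$ under $\mu_{\set w}$.

The experiment $Q$ is as follows. Run the algorithm on $\mu_\emptyset$, and call the resulting transcripts $\Pi_w^0$. They determine the variables $A_w$. Then, independently for each $w\in\Gamma$, draw a \emph{second transcript} $\Pi_w^1$ from $K_w^1(\,\cdot\mid A_w)$. Put
\[
\kappa_w^i=\big\lfloor-\log K_w^i(\Pi_w^i\mid A_w)\big\rfloor .
\]
Let $\Phi$ consist of $\omega$, $Y$, the free types, the transcripts of the pinned nodes, and $(\Pi_w^0,\Pi_w^1,\kappa_w^0,\kappa_w^1)$ for all $w\in\Gamma$. Neither $Q$ nor $\Phi$ refers to a particular pair $u,v$, so we can average over all pairs.

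\begin{lemma}\label{l:pair}
There are a row $u$ and a column $v$ of $\Gamma$ with $Q(\Phi\mid x_{uv}=1)\approx Q(\Phi)$.
\end{lemma}

\begin{proof}
Let $C$ consist of $\omega$, $Y$ and the free types. It is independent of $x$. By (F1), each $\Pi_w^i$ has entropy at most $T/\delta+1$. Given $A_w$, the distribution of $\Pi_w^i$ is $K_w^i$, so $\mathsf E\kappa_w^i\le H(\Pi_w^i\mid A_w)$. By (F1) again, $H(\kappa_w^i)\le T/\delta+2$. Therefore $H(\Phi\mid C)=\bigO(rT/\delta)$.

The matrix $x$ has more than $r^2$ independent entries. By (F2) and \eqref{e:par}, one of them satisfies
\[
I(x_{uv};\Phi)=I(x_{uv};\Phi\mid C)=\bigO\big(T/(\delta r)\big)=\bigO(\rho\delta^2).
\]
This information is at least $\rho$ times the divergence of $Q(\Phi\mid x_{uv}=1)$ from $Q(\Phi)$. The lemma follows from (F3).
\end{proof}

Fix this pair $u,v$. In the experiment $Q$, the variable $B$ is formed from the transcripts of the actual run, so $A_u=(B_u,\Pi_v^0)$ and $A_v=(B_v,\Pi_u^0)$. For $w\in\set{u,v}$ we abbreviate
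\[
K_w^i=K_w^i(\Pi_w^i\mid A_w),\qquad k_w^i=k_w^i(\Pi_w^i\mid B_w),
\]
where $k_w^i$ gives probability $0$ to $\bot$. Let $W^i$ be $(B,\Pi_u^i,\Pi_v^i)$ with $x$ left out. Both $W^0$ and $W^1$ are functions of $\Phi$.

\begin{lemma}\label{l:fit}
In every outcome of $Q$, the value $(B,\Pi_u^0,\Pi_v^0)$ fits $\mu_{00}$. If $\Pi_u^1,\Pi_v^1\ne\bot$, then $(B,\Pi_u^1,\Pi_v^1)$ fits $\nu$, whatever the value of $x_{uv}$.
\end{lemma}

\begin{proof}
The first value comes from an actual execution under $\mu_{00}$.

For the second, a node of $\Gamma\setminus\set{u,v}$ has type $0$ and sees its whole line of $M$, both under $\mu_{00}$ and under $\nu$. So its input is consistent with its transcript. Under $\nu$, the row $u$ has type $1$ and sees its line of $M$ with the entries at the free columns of type $1$ erased. This is exactly its input under $\mu_{\set u}$, and it is determined by $A_u$. Hence it is consistent with every transcript in the support of $\mu_{\set u}(\Pi_u\mid A_u)$. The same holds for $v$.
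\end{proof}

Let $\mathcal G$ be the event that $\Pi_u^1,\Pi_v^1\ne\bot$ and
\begin{equation}\label{e:good}
c_0(W^0)\,2^{-\kappa_u^1-\kappa_v^1}\le2^8\,c_1(W^1)\,2^{-\kappa_u^0-\kappa_v^0}.
\end{equation}
This event is determined by $\Phi$, which is why the numbers $\kappa_w^i$ were included in $\Phi$.

\begin{lemma}\label{l:good}
$Q(\mathcal G)=1-\bigO(\delta)$.
\end{lemma}

\begin{proof}
Take $j=0$ in \eqref{e:product} and sum over $s_v$. This gives $\mu_{i0}(A_u,\Pi_u)\approx P(A_u)\,k_u^i(\Pi_u\mid B_u)$ for a distribution $P$ that does not depend on $i$. In particular $\mu_{10}(A_u)\approx P(A_u)\approx\mu_{00}(A_u)$. By the definition of $K_u^i$, we also have $\mu_{i0}(A_u,\Pi_u)\approx\mu_{i0}(A_u)K_u^i(\Pi_u\mid A_u)$. Together these give
\begin{equation}\label{e:kernel}
\mu_{00}(A_u)\,K_u^i(\,\cdot\mid A_u)\approx\mu_{00}(A_u)\,k_u^i(\,\cdot\mid B_u)\qquad\text{for }i\in\set{0,1}.
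\end{equation}
The left side is the distribution of $(A_u,\Pi_u^i)$ under $Q$. The same statement holds for $v$.

By \eqref{e:kernel}, drawing the second transcripts of $u$ and $v$ from $k_u^1$ and $k_v^1$ instead would change the experiment by $\bigO(\delta)$. Hence
\begin{equation}\label{e:real}
Q(B,\Pi_u^1,\Pi_v^1)\approx\mu_{00}(B)\,k_u^1k_v^1\approx\mu_{11}(B,\Pi_u,\Pi_v)\approx\nu(B,\Pi_u,\Pi_v,\EMPTY).
\end{equation}
The middle step is \eqref{e:product}. The last step holds because $\nu$ and $\mu_{11}$ differ only when $x_{uv}=1$, which has probability $\rho\le\delta$, and because under $\mu_{11}$ the answer is $\EMPTY$ with probability at least $1-\delta$.

Now apply (F4) to \eqref{e:kernel}, to \eqref{e:product} with $i=j=0$, and to \eqref{e:real}. With probability $1-\bigO(\delta)$ under $Q$, each of the four numbers $K_w^i$ is within a factor $2$ of $k_w^i$, and
\begin{align*}
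\mu_{00}(B,\Pi_u^0,\Pi_v^0)&\le2\,\mu_{00}(B)\,k_u^0k_v^0\le8\,\mu_{00}(B)\,K_u^0K_v^0,\\
\nu(B,\Pi_u^1,\Pi_v^1,\EMPTY)&\ge\tfrac12\,\mu_{00}(B)\,k_u^1k_v^1\ge\tfrac18\,\mu_{00}(B)\,K_u^1K_v^1 .
\end{align*}
In such an outcome $k_u^1,k_v^1>0$, so neither second transcript is $\bot$. By Lemmas \ref{l:fit} and \ref{l:coef}, the two left sides equal $\Pr(\omega,M)c_0(W^0)$ and $\Pr(\omega,M)c_1(W^1)$. Therefore
\[
c_0(W^0)\,K_u^1K_v^1\le2^6\,c_1(W^1)\,K_u^0K_v^0 .
\]
Since $K_w^i\le2^{-\kappa_w^i}\le2K_w^i$, this implies \eqref{e:good}.
\end{proof}

\subsection{Putting the edge back}\label{ss:plant}

\begin{proof}[Proof of Theorem \ref{t:empty}]
Condition $Q$ on $x_{uv}=1$. The event $\mathcal G$ is determined by $\Phi$, so by Lemmas \ref{l:pair} and \ref{l:good} it still has probability $1-\bigO(\delta)$. On $\mathcal G$ we have $c_0(W^0)K_u^1K_v^1\le2^{10}c_1(W^1)K_u^0K_v^0$. Part 2 of Lemma \ref{l:indep} bounds $K_u^0$ and $K_v^0$. So, for small enough $\delta$, with conditional probability at least $1/2$ neither second transcript is $\bot$ and
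\begin{equation}\label{e:dom}
c_0(W^0)\,K_u^1K_v^1\le2^{12}\,c_1(W^1)\,\mu_{00}(\Pi_u^0\mid B_u)\,\mu_{00}(\Pi_v^0\mid B_v).
\end{equation}

Consider a value of $(B,\Pi_u^0,\Pi_v^0,\Pi_u^1,\Pi_v^1)$ that has these properties and positive conditional probability. By Lemmas \ref{l:fit} and \ref{l:coef}, that probability is
\[
\Pr(\omega,M\mid x_{uv}=1)\,c_0(W^0)\,K_u^1K_v^1 .
\]
By \eqref{e:dom} and the same two lemmas, it is at most
\[
2^{12}\,\nu(B,\Pi_u^1,\Pi_v^1,\EMPTY\mid x_{uv}=1)\,\mu_{00}(\Pi_u^0\mid B_u)\,\mu_{00}(\Pi_v^0\mid B_v).
\]
Sum over all such values, starting with $\Pi_u^0$ and $\Pi_v^0$. The last two factors each sum to at most $1$, so
\[
\tfrac12\le2^{12}\,\nu(\EMPTY\mid x_{uv}=1).
\]
But under $\nu$ with $x_{uv}=1$, the nodes $u$ and $v$ are adjacent and both have type $1$. The answer $\EMPTY$ is then wrong, so by \eqref{e:assume} its probability is at most $\delta$. This is a contradiction for $\delta<2^{-13}$.
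\end{proof}

\subsection{Summary of the lower bounds}

\begin{proof}[Proof of Theorem \ref{t:main}, part 2]
Choose labels with $(\alpha_0,\beta_0),(\alpha_1,\beta_0),(\alpha_0,\beta_1)\in D$ and $(\alpha_1,\beta_1)\notin D$. Take an instance of Problem \ref{p:empty} with $N=\lfloor n/2\rfloor$, and view $X$ as a bipartite graph, leaving any remaining node isolated. Give label $\alpha_i$ to the rows of type $i$ and label $\beta_j$ to the columns of type $j$. An edge survives exactly when both its endpoints have type $1$, so Theorem \ref{t:empty} gives the message bound.

An algorithm with $R\le n$ rounds of the \ncclique sends $\bigO(Rn\log n)$ messages. Hence $R=\Omega(n^{1/3}/\log^2n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:hard}]
The two problems of item 1 are evaluations of non-rectangular filters. For colouring, take $\alpha_0=1$, $\beta_0=2$ and $\alpha_1=\beta_1=3$.

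For item 2, let $N=\lfloor n/4\rfloor$ and give each row or column $w$ a private extra node $w'$. The edge $\set{w,w'}$ is present, and belongs to the matching, exactly when $t_w=0$. The inputs of the extra nodes depend only on the types. The matching is maximal exactly when the answer is $\EMPTY$.

For item 3, mark the nodes of type $1$. The forest has no edges exactly when the answer is $\EMPTY$. For item 4, give node $w$ the weight $1-t_w$. The forest has no edge of weight $0$ exactly when the answer is $\EMPTY$. In both cases the answer is determined by the OR of one bit per node, which costs $\bigO(n)$ further messages.
\end{proof}

\section{Conclusions}

Among filters defined by endpoint labels from a fixed set, those that can be evaluated in polylogarithmic time in the \ncclique are exactly those whose discarded edges cancel in a sketch. The filter for spanning forests is one of them, and the filters for matchings, independent sets and $3$-colourings are not. This is a statement about evaluating a filter on an arbitrary labelling. By itself it gives no lower bound for \emph{constructing} a matching or a colouring, where the algorithm chooses the labels.

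We do not determine the exponent of the hard filters, which lies between $1/3$ and $11/12$. We also do not know whether every filter with labels of $\bigO(\log n)$ bits can be evaluated in $n^{1-\Omega(1)}$ rounds.

\end{document}
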